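\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\e{\mathbb{E}}
\def\rbb{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf\Large A Short Proof of Linear Convergence for a Single-Loop Stochastic Proximal Quasi-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Wang, Yuan and Yue proved linear convergence of a proximal method that combines loopless SVRG gradients with stochastic L-BFGS matrices. We give a short, self-contained proof of their theorem that needs no bound on the variance of the stochastic gradient. The idea is to move the iterate and the reference point by opposite random vectors and to apply convexity at their midpoint, which stays fixed. The resulting inequality cancels the noise in the proximal step exactly. The argument also improves the constant that governs the step size and the rate. We make explicit one hypothesis that the original proof uses, namely that the eigenvalue bounds also cover the initial identity matrix, and show that it cannot be dropped.
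\end{abstract}

\section{Introduction}
This paper concerns the composite finite-sum problem
\begin{equation}\label{eq:prob}
\min_{x\in\rbb^d} F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the $f_i:\rbb^d\to\rbb$ are smooth and strongly convex, and $h:\rbb^d\to\rbb\cup\{+\infty\}$ is proper, closed and convex. Logistic regression with an elastic net penalty is a standard example.

\subsection{Deterministic methods}
Many methods for \eqref{eq:prob} take steps of the form
\begin{equation}\label{eq:step}
x_{k+1}=\argmin_{x\in\rbb^d}\Big\{v_k^\top(x-x_k)+\frac1{2\eta}(x-x_k)^\top B_k(x-x_k)+h(x)\Big\},
\end{equation}
with a step size $\eta>0$ and a positive definite matrix $B_k$. When $v_k=\nabla f(x_k)$, the choice $B_k=I$ gives the proximal gradient method \cite{BT}, and an approximate Hessian gives a proximal quasi-Newton method \cite{LSS}. The classical way to analyze one step is to add the optimality condition of \eqref{eq:step} to upper and lower Taylor bounds for $f$; see \cite[Lemma 2.3]{BT}. We call the result the \emph{three-point inequality}.

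\subsection{Stochastic methods}\label{sec:known}
For large $n$, one takes $v_k$ to be a random estimate of $\nabla f(x_k)$. The SVRG estimate \cite{JZ,XZ} corrects a sampled gradient using a reference point $w_k$, and its loopless version (L-SVRG) \cite{HLLM,KHR} renews that point at random times. SVRG was combined with the stochastic L-BFGS matrices of \cite{BHNS} in \cite{LCZL,MNJ}. Song, Wang, Yuan and Yue \cite{SWYY} used L-SVRG instead, and their main result \cite[Theorem 4.4]{SWYY} is an explicit linear rate for the resulting single-loop method.

With a random $v_k$, the three-point inequality acquires the term $(v_k-\nabla f(x_k))^\top(x_{k+1}-x^*)$, where $x^*$ solves \eqref{eq:prob}. Its mean need not vanish, because $x_{k+1}$ depends on $v_k$. Following Xiao and Zhang \cite{XZ}, the proof in \cite{SWYY} controls this term in four stages:
\begin{enumerate}[(i)]
\item co-coercivity bounds $\|\nabla f_i(x)-\nabla f_i(x^*)\|^2$ by a Bregman distance;
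\item the optimality condition at $x^*$ bounds the average of these distances by $F(x)-F(x^*)$;
\item inserting $\nabla f_i(x^*)$ and applying Young's inequality bounds the variance of $v_k$;
\item an auxiliary step with the exact gradient, together with nonexpansiveness of the scaled proximal map, bounds the noise term by that variance.
\end{enumerate}
We know of no other proof written for this theorem. For $B_k=I$ there are several related analyses, such as \cite{Chewi,FL5,FL7,KM}, each of which goes through the variance or second moment of $v_k$. The simplest proximal one that we know is the treatment of double-loop Prox-SVRG by Fareed and Lodhi \cite{FL7}, and it can be adapted to the present setting. It keeps (i)--(iii). In place of (iv), it splits the noise term and applies Young's inequality again, as in \cite{Lan}.

\subsection{Our contributions}
We replace all four stages by one application of
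\begin{equation}\label{eq:idea}
2f_i\Big(\frac{x_k+w_k}{2}\Big)\le f_i(x_k+u)+f_i(w_k-u).
\end{equation}
The left side does not involve $u$. Hence $u$ may depend on the sampled index $i$ in any way, and the left side still averages to twice a value of $f$. We take $u$ proportional to $x_{k+1}$ minus its conditional mean. The linear term in the Taylor bound for the right side is then, in expectation, exactly the noise term to be cancelled. The proof never takes the norm of a gradient or evaluates a gradient at $x^*$.

This gives \cite[Theorem 4.4]{SWYY} with its stated constants. It also shows that the constant $8L\sqrt{m_2}/m_1^{3/2}$ there can be lowered to $5L/m_1$, where $L$ is the smoothness constant and $m_1,m_2$ bound the eigenvalues of the $B_k$. As in the original proof, these bounds must also hold for the initial matrix $B_0=I$. The original statement does not say so, and Remark~\ref{rem:initial} shows that its inequality can fail otherwise. We prove that $m_1,m_2$ exist by compactness, in place of the trace and determinant estimates of \cite{BHNS}.

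The Lyapunov function and the concluding recursion are those of \cite{SWYY}, which builds on \cite{KHR}. The three-point inequality is classical, and \eqref{eq:idea} is closely related to a textbook inequality (Remark~\ref{rem:nesterov}). What we have not seen before is the use of \eqref{eq:idea} to remove the variance analysis.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:alg} recalls the method. The proof is in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} gives a brief summary.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_B^2:=z^\top Bz$, and $\preceq$ for the semidefinite order on symmetric matrices. For a nonempty $\mathcal S\subset[n]:=\{1,\dots,n\}$, let $f_{\mathcal S}$ be the average of the $f_i$ with $i\in\mathcal S$. The subdifferential of $h$ is $\partial h$.

If $\psi$ is twice continuously differentiable and $\mu I\preceq\nabla^2\psi\preceq LI$ everywhere, Taylor's formula gives
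\begin{equation}\label{eq:taylor}
\frac\mu2\|u\|^2\le\psi(x+u)-\psi(x)-\nabla\psi(x)^\top u\le\frac L2\|u\|^2,\qquad\forall x,u\in\rbb^d.
\end{equation}
For random vectors $X,Z$ with finitely many values and any fixed vector $c$, we have
\begin{equation}\label{eq:center}
\e\big[X^\top(Z-\e Z)\big]=\e\big[(X-\e X)^\top(Z-c)\big],\qquad \e\|Z-\e Z\|^2\le\e\|Z-c\|^2.
\end{equation}
Both sides of the identity equal $\e[X^\top Z]-(\e X)^\top\e Z$, and the two sides of the inequality differ by $\|\e Z-c\|^2$.

\section{Algorithm}\label{sec:alg}
We recall how \cite{SWYY} chooses $v_k$ and $B_k$ in \eqref{eq:step}. Algorithm~\ref{alg} collects the steps.

\subsection{Construction of \texorpdfstring{$v_k$}{v\_k}}
An index $i_k$ is drawn uniformly from $[n]$, independently of the past, and
\begin{equation}\label{eq:v}
v_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(w_k)+\nabla f(w_k).
\end{equation}
An independent coin then sets $w_{k+1}=x_k$ with probability $p$, and $w_{k+1}=w_k$ otherwise.

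\subsection{Construction of \texorpdfstring{$B_k$}{B\_k}}\label{sec:B}
The matrix starts at $B_0=I$ and is rebuilt only at the times $k=tr$, $t=1,2,\dots$. At such a time, the method samples a nonempty set $\mathcal S^t\subset[n]$ and forms
\[
\bar x^t=\frac1r\sum_{j=k-r+1}^{k}x_j,\qquad s^t=\bar x^t-\bar x^{t-1},\qquad y^t=\nabla^2f_{\mathcal S^t}(\bar x^t)\,s^t,
\]
with $\bar x^0=0$. (If $s^t=0$, a case that \cite{SWYY} leaves aside, we discard the pair and keep the current matrix.) Let $(s_j,y_j)_{j=1}^m$ be the last $l$ pairs, or all of them if there are fewer. The new matrix $B_k=B^t$ is obtained from $\sigma_0I$, where $\sigma_0=y_m^\top y_m/y_m^\top s_m$, by the BFGS updates
\begin{equation}\label{eq:bfgs}
B\ \longmapsto\ B-\frac{Bs_js_j^\top B}{s_j^\top Bs_j}+\frac{y_jy_j^\top}{y_j^\top s_j},\qquad j=1,\dots,m.
\end{equation}
In \cite[(3.9)]{SWYY}, this same L-BFGS matrix is written in the compact form of \cite{BNS}.

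\begin{algorithm}[htbp]
\caption{The method of \cite{SWYY} with a constant step size}\label{alg}
\begin{algorithmic}
\Require $x_0=w_0\in\rbb^d$; $\eta>0$; $p\in(0,1)$; integers $r,l\ge1$.
\For{$k=0,1,2,\dots$}
\State Form $B_k$ as in Section~\ref{sec:B}.
\State Draw $i_k$, form $v_k$ by \eqref{eq:v}, and compute $x_{k+1}$ by \eqref{eq:step}.
\State Set $w_{k+1}=x_k$ with probability $p$, and $w_{k+1}=w_k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\e_k$ for expectation conditional on everything drawn before $i_k$. Thus $x_k$, $w_k$ and $B_k$ are fixed under $\e_k$. For each $k$ they take only finitely many values.

\section{Convergence analysis}\label{sec:analysis}
Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:variants} records two variants covered by the same proof.

\subsection{Convergence of Algorithm \ref{alg}}\label{sec:main}
The following is equivalent to \cite[Assumption 4.1]{SWYY}.

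\begin{assumption}\label{ass}
There are $\mu,L>0$ such that every $f_i$ is of class $C^2$ and $\mu I\preceq\nabla^2f_i(x)\preceq LI$ for all $x\in\rbb^d$.
\end{assumption}

The averages $f$ and $f_{\mathcal S}$ inherit these bounds. In particular $F$ has a unique minimizer $x^*$, and we put $F^*:=F(x^*)$. The next lemma (cf.\ \cite[Lemma 3.1]{BHNS}) serves only to show that the constants in the theorem exist.

\begin{lemma}\label{lem:B}
Under Assumption~\ref{ass}, there are constants $0<m_1\le m_2$, independent of $\eta$, $p$, $r$ and the random draws, such that
\begin{equation}\label{eq:bounds}
m_1I\preceq B_k\preceq m_2I,\qquad\forall k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Each pair has $y_j=G_js_j$ with $\mu I\preceq G_j\preceq LI$, so $y_j^\top s_j>0$ and $\sigma_0>0$. The update \eqref{eq:bfgs} preserves positive definiteness. Indeed, by Cauchy--Schwarz its first two terms give a nonnegative quadratic form that vanishes only on multiples of $s_j$, and its last term is nonnegative and positive at $s_j$. Rescaling a pair changes neither $\sigma_0$ nor \eqref{eq:bfgs}, so we may take $\|s_j\|=1$. For each $m\le l$, the resulting matrix is then a continuous function of $(s_j,G_j)_{j=1}^m$ on a fixed compact set. Hence all the $B_k$, including $I$, lie in one compact set of positive definite matrices.
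\end{proof}

As in \cite{SWYY}, progress is measured by
\[
\phi_k:=\|x_k-x^*\|_{B_k}^2+A\eta^2\,[F(w_k)-F^*]+2\eta\,[F(x_k)-F^*].
\]

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $m_1,m_2>0$ be any constants satisfying \eqref{eq:bounds}. Choose $C$, $A$ and $\eta$ with
\begin{equation}\label{eq:param}
C\ge\frac{5L}{m_1},\qquad A>\frac Cp,\qquad 0<\eta\le\frac{2}{C+Ap+2\mu/m_2},
\end{equation}
and set $\rho:=\max\{1-\eta\mu/m_2,\ C/A+1-p\}$. Then $\rho\in(0,1)$, and for all $k\ge0$ the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
\e[\phi_k]\le\Big(\frac{m_2}{m_1}\Big)^{\lfloor k/r\rfloor}\rho^k\,\phi_0\le\Big(\frac{m_2}{m_1}\rho^r\Big)^{\lfloor k/r\rfloor}\phi_0.
\end{equation}
In particular, the convergence is linear when $(m_2/m_1)^{1/r}\rho<1$.
\end{theorem}

\begin{proof}
Subtract a constant from $h$ so that $F^*=0$. We may assume $h(x_0)<\infty$, since otherwise $\phi_0=\infty$; then $F$ is finite at every $x_k$ and $w_k$. From \eqref{eq:param} we get $\rho\in(0,1)$ and $2C\eta<(C+Ap)\eta\le2\rho$. Hence $\eta<1/C$ and $m_1-\eta L\ge4L/C$.

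Fix $k$, write $x,w,B,i,x^+$ for $x_k,w_k,B_k,i_k,x_{k+1}$, and put
\[
\delta:=x^+-x,\qquad g:=\nabla f_i(x)-\nabla f_i(w),\qquad \Delta:=v_k-\nabla f(x)=g-\e_kg.
\]

\emph{The three-point inequality.} The optimality condition of \eqref{eq:step} is $-(B\delta+\eta v_k)\in\eta\,\partial h(x^+)$. This and the two Taylor bounds \eqref{eq:taylor} for $f$ at $x$ give
\begin{align*}
\eta\,[h(x^+)-h(x^*)]&\le-(B\delta+\eta v_k)^\top(x^+-x^*),\\
f(x^+)-f(x^*)&\le\nabla f(x)^\top(x^+-x^*)+\tfrac L2\|\delta\|^2-\tfrac\mu2\|x-x^*\|^2.
\end{align*}
Add these, with weights $2$ and $2\eta$, to the identity $\|x^+-x^*\|_B^2=\|x-x^*\|_B^2+2\delta^\top B(x^+-x^*)-\|\delta\|_B^2$. Using \eqref{eq:bounds}, $1-\eta\mu/m_2\le\rho$ and $m_1-\eta L\ge4L/C$, we obtain
\begin{equation}\label{eq:one}
\|x^+-x^*\|_B^2+2\eta F(x^+)\le\rho\|x-x^*\|_B^2-\Big[2\eta\,\Delta^\top(x^+-x^*)+\frac{4L}{C}\|\delta\|^2\Big].
\end{equation}

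\emph{The midpoint inequality.} Let $u:=\frac{2}{C\eta}(x^+-\e_kx^+)$. By convexity and \eqref{eq:taylor},
\begin{equation}\label{eq:mid}
2f_i\Big(\frac{x+w}2\Big)\le f_i(x+u)+f_i(w-u)\le f_i(x)+f_i(w)+g^\top u+L\|u\|^2.
\end{equation}
Add $2h(\frac{x+w}2)\le h(x)+h(w)$ and take $\e_k$. The left side becomes $2F(\frac{x+w}2)\ge0$. Now multiply by $C\eta^2$ and apply \eqref{eq:center} to $X=g$ and $Z=x^+$, with $c=x^*$ in the identity and $c=x$ in the inequality:
\begin{equation}\label{eq:two}
0\le C\eta^2[F(x)+F(w)]+\e_k\Big[2\eta\,\Delta^\top(x^+-x^*)+\frac{4L}{C}\|\delta\|^2\Big].
\end{equation}

\emph{The recursion.} Take $\e_k$ in \eqref{eq:one} and add \eqref{eq:two}, so that the two large brackets cancel. Since $\e_kF(w_{k+1})=pF(x)+(1-p)F(w)$, it follows that
\begin{align*}
&\e_k\big[\|x_{k+1}-x^*\|_{B_k}^2+A\eta^2F(w_{k+1})+2\eta F(x_{k+1})\big]\\
&\qquad\le\rho\|x-x^*\|_B^2+\Big(\frac CA+1-p\Big)A\eta^2F(w)+(C+Ap)\eta^2F(x)\ \le\ \rho\,\phi_k.
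\end{align*}
If $r$ does not divide $k+1$, then $B_{k+1}=B_k$, so $\e[\phi_{k+1}]\le\rho\,\e[\phi_k]$. Otherwise $B_{k+1}\preceq\frac{m_2}{m_1}B_k$, and the same bound holds with an extra factor $m_2/m_1$. There are $\lfloor k/r\rfloor$ multiples of $r$ among $1,\dots,k$, which gives \eqref{eq:rate}.
\end{proof}

To recover \cite[Theorem 4.4]{SWYY}, take $C=8L\sqrt{m_2}/(m_1\sqrt{m_1})$, which is at least $8L/m_1$. The condition on $A$ and the value of $\rho$ are then the ones stated there. The bound on $\eta$ in \eqref{eq:param} becomes
\[
\eta\le\frac{2m_1m_2\sqrt{m_1}}{8Lm_2\sqrt{m_2}+2\mu m_1\sqrt{m_1}+Apm_1m_2\sqrt{m_1}},
\]
which is the step size condition of that theorem; its other requirement, $\eta\le m_1/L$, holds automatically. The last bound in \eqref{eq:rate} is its conclusion.

\begin{remark}\label{rem:initial}
The statement in \cite{SWYY} asks $m_1,m_2$ to bound only the matrices $B^t$ with $t\ge1$. Its proof also applies the bounds for $k<r$, where $B_k=I$, and \cite[Theorem 4.10]{SWYY} assumes \eqref{eq:bounds} explicitly. This reading is necessary, as the following example shows.

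Let $n=d=1$, $h=0$, $f(x)=ax^2/2$ and $x_0=1$, with $a=30$ or $a=1/10$. Then $B^t=a$ for all $t\ge1$. The values $\mu=L=m_1=m_2=a$, $p=1/2$, $A=20$ and $\eta=1/10$ meet all the stated conditions of \cite[Theorem 4.4]{SWYY}, with $\rho=0.9$ and any $r$. But $\phi_r\ge ax_r^2=a(1-a/10)^{2r}$, which exceeds $0.9^r\phi_0$ for large $r$. So neither $m_1\le1$ nor $m_2\ge1$ can be omitted.

Only the prefactor is affected. If the bounds are known just for $k\ge r$, the proof above, started at time $r$, gives $\e[\phi_k]\le(m_2/m_1)^{\lfloor k/r\rfloor-1}\rho^{k-r}\,\e[\phi_r]$ for all $k\ge r$.
\end{remark}

\begin{remark}\label{rem:nesterov}
Inequality \eqref{eq:mid} holds for every $u$. The choice $u=-g/(2L)$ gives
\[
\|\nabla f_i(x)-\nabla f_i(w)\|^2\le4L\Big[f_i(x)+f_i(w)-2f_i\Big(\frac{x+w}2\Big)\Big],
\]
which is the midpoint case of an inequality in \cite[Theorem 2.1.5]{Nes}. The variance bound of stage (iii) follows from this by averaging, although our proof does not need it.
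\end{remark}

\subsection{Variants of Algorithm \ref{alg}}\label{sec:variants}
The proof of Theorem~\ref{thm} uses three properties of the matrices: they satisfy \eqref{eq:bounds}, $B_k$ is fixed under $\e_k$, and they change only at multiples of $r$. It therefore covers proximal L-SVRG, where $B_k=I$ throughout. Taking $m_1=m_2=1$, $C=5L$ and $A=10L/p$ yields
\[
\e[\phi_k]\le\max\Big\{1-\eta\mu,\ 1-\frac p2\Big\}^k\phi_0\qquad\text{for }0<\eta\le\frac{2}{15L+2\mu}.
\]
This contains \cite[Theorem 4.5]{SWYY}, which has the same $\phi_k$, the factor $1-p/5$, and $\eta\le1/(9L+\mu)$.

Of the sampled function $f_i$, the proof uses only \eqref{eq:taylor}, convexity, and the fact that its conditional mean is $f$. Theorem~\ref{thm} thus holds unchanged when $f_{i_k}$ in \eqref{eq:v} is replaced by the average over a uniformly sampled batch of fixed size.

\section{Conclusions}\label{sec:concl}
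The linear rate of Song, Wang, Yuan and Yue follows from adding two inequalities: the three-point inequality for the proximal step, and convexity at the midpoint of the iterate and the reference point. Their noise terms cancel in expectation, so no estimate of the gradient variance is required. The same computation removes a factor $\sqrt{m_2/m_1}$ from the constant that limits the step size.

\end{document}
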